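# Exact Discretization Asymptotics for Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical methods for Wasserstein barycenters usually return a measure with finitely many atoms. Staib, Claici, Solomon and Jegelka proved that $n$ well-spread atoms on a $d$-dimensional manifold lose at most $O(n^{-1/d})$ in the barycenter objective, provided one input is absolutely continuous. We determine the exact asymptotics of this loss. For arbitrary compactly supported inputs on a complete Riemannian manifold, the least loss with $n$ atoms is $(\mathcal Z+o(1))n^{-2/d}$. The constant $\mathcal Z$ is given by a cell problem, and it is positive exactly when some input is not singular. We also find the limiting distribution of optimal support points, an explicit formula for $\mathcal Z$ up to a factor $1+O(1/d)$ when $d\ge3$, and the exact constant for Euclidean meshes. No regularity of densities or transport maps is assumed.

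## 1 Introduction

The Wasserstein barycenter [1] averages probability distributions by moving their mass. It is used to merge posterior distributions, sensor readings and shapes. When the inputs are continuous, so is the barycenter, and a computation must replace it by something finite. Semi-discrete methods choose $n$ points and optimize the masses placed on them. How much does this restriction cost, and where should the points go?

Staib et al. [24, Theorem 4.1] gave a first answer. Suppose one input is absolutely continuous, and let $K$ be a compact set supporting the inputs and the barycenter. Let $\epsilon_n(K)$ be the least radius at which $n$ points of $K$ cover $K$. If the support points form a $2\epsilon_n(K)$-cover, the objective exceeds its minimum by $O(\epsilon_n(K)+n^{-1/d})$.

A first-order cancellation squares this bound. In Euclidean space that step is elementary, and it bounds the loss by the quantization error of the barycenter. But the quantization error can overestimate the loss by an arbitrarily large factor. Each input measures small displacements of the barycenter in its own quadratic form, while all inputs must share one set of atoms and one vector of masses. We show that this coupled local problem determines the loss.

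**Contributions.** **1.** We prove that $n^{2/d}$ times the least loss converges, and identify the limit, without any absolute continuity assumption. Under the hypothesis of [24] the limit is positive, so the exponent $2/d$ is optimal for every such instance. **2.** We find the limiting distribution of asymptotically optimal supports. **3.** We bound the constant from both sides by an explicit determinant formula. For $d\ge3$ the ratio of the bounds is independent of the inputs and their number, and tends to one as $d\to\infty$. **4.** For prescribed supports, we give a finite-$n$ quadratic bound on manifolds and the exact constant for Euclidean meshes.

### 1.1 Related work

**Discrete approximation of barycenters.** The Euclidean cancellation is the bias–variance identity, which also underlies the approximation guarantees of Borgwardt [4] and von Lindheim [25]. We do not claim the Euclidean upper bound $O(n^{-2/d})$ as new. Claici et al. [9] optimize the support locations and appeal to quantization rates. Carlier et al. [7] prove Hölder stability of barycenters under regularity assumptions, and Portales et al. [22] bound the sampling error of barycenters with a given number of atoms. We know of no earlier exact asymptotics for several general inputs.

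**Quantization.** With one input, our main theorem is Zador's theorem [26, 12], in its manifold form [13, 17], together with the point density theorem of Bucklew [6]. Determinant formulas are known for a single locally quadratic or Bregman distortion [18, 5]. In these problems each point is sent to its cheapest atom, so the cost is monotone in the source measure and easy to localize. Shared masses destroy this structure.

**Techniques.** Repairing marginals with an $H^{-1}$ estimate is an idea from random matching [2, 11], where the effect of boundary conditions on the limiting constant is also studied [14]. Our second-moment estimate for random lattices is due to Athreya [3] and, in its application to quantizers, to Ordentlich [20]. We use it to find one lattice that serves all the inputs.

## 2 Background

Let $\mathcal X$ be a smooth, complete, connected Riemannian manifold without boundary, of dimension $d$, and put $c=\operatorname{dist}^2$. Fix compactly supported probability measures $\mu_1,\dots,\mu_J$ and positive weights $\lambda_j$ with sum one. A barycenter minimizes
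$$F[\nu]=\sum_j\lambda_jW_2^2(\mu_j,\nu).$$
Fix any barycenter $\nu^*$, and let $\rho$ be the density of its absolutely continuous part. The losses we study are
$$E(Y)=\inf_{\operatorname{supp}\nu\subset Y}F[\nu]-F[\nu^*],\qquad E_n=\inf_{|Y|\le n}E(Y).$$
Theorem 4.1 of [24] bounds $E(Y)$ for $\lambda_j=1/J$.

Write $\mathcal T_g$ for the optimal transport cost, with cost function $g$, between measures of equal mass. If $0\le g\le b$, changing one marginal by $\tau$ in total variation changes $\mathcal T_g$ by at most $b\tau$. For a positive semidefinite matrix $A$, put $A[v]=v^\top Av$, and write $\mathcal T_A$ when $g(y,z)=A[z-y]$. Then $\mathcal T_A^{1/2}$ satisfies the triangle inequality.

Let $\ell$ be the uniform probability measure on $Q=[0,1)^d$, let $v_d$ be the volume of the unit ball, and put $s=d/(d+2)$. Peyre's inequality [21] states that, for a probability measure $\sigma$ on $Q$,
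$$W_2(\ell,\sigma)\le2\sup\Big\{\int f\,d(\sigma-\ell):f\in C^1(\bar Q),\ \|\nabla f\|_{L^2(Q)}\le1\Big\}.\tag{1}$$

## 3 The Local Problem

We first express the loss as a transport cost from $\nu^*$. We then introduce the cell problem that describes this cost at small scales, and estimate its value.

### 3.1 Mathematical preliminaries

The multi-marginal formulation of the barycenter problem [1, 8] and Kantorovich duality [15] give continuous functions $\varphi_j$ on $\operatorname{supp}\mu_j$ such that
$$\sum_j\lambda_j\varphi_j(x_j)\le\sum_j\lambda_jc(x_j,y)\quad\text{for all }x_j,y,\qquad \sum_j\lambda_j\int\varphi_j\,d\mu_j=F[\nu^*].$$
Define
$$\psi_j(y)=\min_{x\in\operatorname{supp}\mu_j}\{c(x,y)-\varphi_j(x)\},\qquad\Psi=\sum_j\lambda_j\psi_j\ge0,$$
$$\tilde c_j(x,z)=c(x,z)-\varphi_j(x)-\psi_j(z)+\Psi(z)\ge\Psi(z).$$
The set $S=\{\Psi=0\}$ is compact, since $\Psi$ has compact sublevel sets. The next lemma collects arguments from [1, 10, 16, 19].

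**Lemma 3.1.** *For $y\in S$, the minimum defining $\psi_j(y)$ is attained at a unique point $T_jy$. We have $\nu^*(S)=1$, and $T_j$ is a Lipschitz optimal map from $\nu^*$ to $\mu_j$. Put $g_j(y,z)=\tilde c_j(T_jy,z)$.*

*(a) For every $\nu$ with finite second moment,*
$$F[\nu]-F[\nu^*]=\sum_j\lambda_j\mathcal T_{g_j}(\nu^*,\nu).\tag{2}$$
*Moreover, $g_j\le C\operatorname{dist}^2$ on bounded sets, and $g_j(y,z)=0$ exactly when $z\in S$ and $T_jz=T_jy$.*

*(b) For volume-a.e. $y\in S$ there are positive semidefinite forms $A_j(y)$ such that, in coordinates,*
$$g_j(y,z)=A_j(y)[z-y]+o(|z-y|^2).\tag{3}$$
*In $\mathbb R^d$, $A_j=DT_j$.*

*(c) Let $S_j=\{y\in S:\det A_j(y)>0\}$. Almost every $y\in S_j$ is the only preimage of $T_jy$. The absolutely continuous part of $\mu_j$ is $(T_j)_\#(\rho1_{S_j}\mathrm{vol})$.*

*Proof.* The functions $c(x,\cdot)$, and hence the $\psi_j$, are locally semiconcave, uniformly for $x$ in a compact set. Let $y\in S$, let $x_j$ attain $\psi_j(y)$, and let $p_j$ be a supergradient of $c(x_j,\cdot)$ at $y$. In a chart,
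$$\psi_j(z)\le c(x_j,z)-\varphi_j(x_j)\le\psi_j(y)+p_j\cdot(z-y)+C|z-y|^2.$$
Since $\Psi\ge0=\Psi(y)$, we get $\sum_j\lambda_jp_j=0$. The inequality $\lambda_j\psi_j\ge-\sum_{i\ne j}\lambda_i\psi_i$ then gives
$$\psi_j(z)\ge\psi_j(y)+p_j\cdot(z-y)-C|z-y|^2.$$
Thus $\psi_j$ and $c(x_j,\cdot)$ are differentiable at $y$ with the same gradient, which forces $x_j=\exp_y(-\frac12\nabla\psi_j(y))$. These bounds also give $g_j\le C\operatorname{dist}^2$. Comparing the expansions at $y,y'\in S$ on a ball of radius $|y-y'|$ shows that $\nabla\psi_j$, and so $T_j$, is Lipschitz on $S$.

By construction, $F[\nu]-F[\nu^*]=\sum_j\lambda_j\mathcal T_{\tilde c_j}(\mu_j,\nu)$. Also, $\tilde c_j(x,z)=0$ exactly when $z\in S$ and $x=T_jz$. Taking $\nu=\nu^*$ proves the claims about $\nu^*$. By gluing, every coupling of $\mu_j$ and $\nu$ lifts through $T_j$ to a coupling of $\nu^*$ and $\nu$. This proves (a).

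By Alexandrov's theorem, at a.e. $y\in S$ each $\psi_j$ has a second-order expansion, and its supergradients have the corresponding first-order expansion. At such $y$, the second difference quotients of $c(T_jy,\cdot)$ are bounded below. This is impossible at a cut point [10, Proposition 2.5]. So $c$ is smooth near $(T_jy,y)$, with invertible mixed derivative, and (3) follows.

If $y$ is also a density point of $S$, then $D^2\Psi(y)=0$. Differentiating $\partial_zc(T_jy,y)=D\psi_j(y)$ along $S$ gives
$$\partial_x\partial_zc(T_jy,y)\,DT_j(y)=-2A_j(y),$$
which completes (b).

By the area formula, a Borel set $B\subset S$ therefore has null image under $T_j$ exactly when $B\cap S_j$ is null. So $\rho1_{S_j}\mathrm{vol}$ has an absolutely continuous image, and the rest of $\nu^*$ has a singular image. Finally, every preimage of $x$ attains $\min_{y\in S}\{c(x,y)-\psi_j(y)\}$. This minimum is locally Lipschitz in $x$, and its minimizer is unique wherever it is differentiable [19]. Hence the points with several preimages form a null set, whose preimage in $S_j$ is null. ∎

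### 3.2 Deriving the cell problem

Freezing $\rho$ and the forms in (2) and (3) on a small cube leads to the following definition.

**Definition 3.1 (Cell constant).** For a tuple $\mathbf A=(A_1,\dots,A_J)$ of positive semidefinite matrices, let
$$e_m(\mathbf A)=\min_\omega\sum_j\lambda_j\mathcal T_{A_j}(\ell,\omega),\qquad q(\mathbf A)=\inf_{m\ge1}m^{2/d}e_m(\mathbf A).$$
The minimum is over probability measures on $\bar Q$ supported on at most $m$ points.

The functions $e_m$ are Lipschitz in $\mathbf A$, uniformly in $m$. A regular grid gives $m^{2/d}e_m(\mathbf A)\le C_d\max_j\|A_j\|$.

The main difficulty is the lower bound. A global competitor does not restrict to a competitor for the cell problem, because its $J$ transport plans carry different masses across the boundary of a cube. The next lemma repairs all these imbalances with one common measure.

For $0<\delta<1/4$, fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[\delta,1-\delta]^d$. Call a positive integer $L$ *admissible* if $2/L$ is less than the distance from $\operatorname{supp}\chi$ to $\partial Q$. In particular, $L\ge1/\delta$.

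**Lemma 3.2 (Cutting).** *Let $L$ be admissible, let $k\ge1/\delta$ be an integer, and let $\omega$ be a finitely supported nonnegative measure on $Q$. Suppose $\|A_j\|\le b$. For each $j$ with $A_j\ne0$, let $(U_j,V_j)$ be random vectors with $U_j\sim\ell$ and $|V_j|\le1/L$. Let $\bar V_j$ be the conditional mean of $V_j$ given the grid cube of side $1/L$ containing $U_j$. Put*
$$\mathrm{err}_j=L^{-2}\mathbb E|V_j|^2+\mathbb E|\bar V_j-\mathbb EV_j|^2+\int\chi\,d\big|\mathrm{law}(U_j+V_j)-\omega\big|.$$
*Then there is a probability measure $\omega'$ on $Q$, supported on $\operatorname{supp}\omega$ and at most $4d\delta k^d$ points of $k^{-1}\mathbb Z^d$, with*
$$\sum_j\lambda_j\mathcal T_{A_j}(\ell,\omega')\le(1+\delta)\sum_j\lambda_j\mathbb EA_j[V_j]+C\delta k^{-2}+C_\delta\sum_j\mathrm{err}_j.$$
*The sums run over $j$ with $A_j\neq0$. The constant $C$ depends only on $d$ and $b$, and $C_\delta$ also depends on $\delta$ and $\chi$.*

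The proof is in Appendix A.

### 3.3 Estimating the cell constant

For $J=1$ and $A_1=\mathrm{Id}$, the cell constant is Zador's constant $q_d$. It is known that $q_1=1/12$, $q_2=5/(18\sqrt3)$ and $q_d\ge\frac d{d+2}v_d^{-2/d}$ [12]. Put
$$\Delta(\mathbf A)=\sum_j\lambda_j(\det A_j)^{1/d}.$$
Let $\mathbf A^\circ$ be $\mathbf A$ with its singular matrices replaced by zero. For a lattice $\mathcal L$ of covolume one and a positive definite $A$, put
$$M_{\mathcal L}(A)=\int_{\mathbb R^d/\mathcal L}\min_{z\in\mathcal L}A[z-u]\,du.$$

**Proposition 3.3.**

*(a) We have $q(\mathbf A)=\lim_m m^{2/d}e_m(\mathbf A)$. For invertible $B$, $q(B^\top\mathbf AB)=|\det B|^{2/d}q(\mathbf A)$.*

*(b) We have $q(\mathbf A)=q(\mathbf A^\circ)$.*

*(c) We have $q_d\,\Delta(\mathbf A)\le q(\mathbf A)\le\bar q_d\,\Delta(\mathbf A)$, where*
$$\bar q_1=\frac1{12},\qquad\bar q_2=\frac2\pi\log(1+2\pi J),\qquad\bar q_d=v_d^{-2/d}\,\frac{2\pi/d}{\sin(2\pi/d)}\quad(d\ge3).$$

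The proof is in Appendix B.

## 4 Sharp Consistency

Write the forms $\mathbf A(y)$ of Lemma 3.1 in an orthonormal frame, and define
$$\mathcal Z=\Big(\int_S\big(q(\mathbf A(y))\,\rho(y)\big)^{s}\,d\mathrm{vol}(y)\Big)^{1/s}.$$
This is finite because the forms are bounded. By Proposition 3.3(a), the integral may also be computed in any chart, using coordinate matrices, the coordinate density and Lebesgue measure. Our main result is the following.

**Theorem 4.1.** *For arbitrary compactly supported $\mu_1,\dots,\mu_J$,*
$$\lim_{n\to\infty}n^{2/d}E_n=\mathcal Z.$$
*The limit is positive if and only if some $\mu_j$ has a nonzero absolutely continuous part. In that case, if $|Y_n|\le n$ and $n^{2/d}E(Y_n)\to\mathcal Z$, then*
$$\frac1n\sum_{z\in Y_n}\delta_z\ \rightharpoonup\ \xi:=\mathcal Z^{-s}\big(q(\mathbf A)\rho\big)^s\,\mathrm{vol}.$$

**Remark 4.1.** For $d\ge3$, Proposition 3.3 gives
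$$\frac d{d+2}\,\mathcal D\le\mathcal Z\le\frac{2\pi/d}{\sin(2\pi/d)}\,\mathcal D,\qquad\mathcal D=v_d^{-2/d}\Big(\int_S(\Delta(\mathbf A)\rho)^s\,d\mathrm{vol}\Big)^{1/s}.$$
If $\mathcal X=\mathbb R^d$ and the inputs have densities $f_j$, then Lemma 3.1 and the area formula give $\det A_j=\rho/(f_j\circ T_j)$ almost everywhere for $\nu^*$.

The algorithm of [24] uses a support fixed in advance. For such supports we have a companion result.

**Theorem 4.2.** *(a) Let a compact set $K$ of diameter $D$ contain the finite set $Y$ and the supports of $\nu^*$ and all $\mu_j$. Suppose the sectional curvature is at least $-\kappa^2$ within distance $2D$ of $K$. Put $\Lambda=2\kappa D\coth(2\kappa D)$, with $\Lambda=1$ if $\kappa D=0$. Then*
$$E(Y)\le\Lambda\int\operatorname{dist}(y,Y)^2\,d\nu^*(y).$$

*(b) If $\mathcal X=\mathbb R^d$ and all $\mu_j$ are absolutely continuous, then*
$$\lim_{h\to0}h^{-2}E(h\mathbb Z^d)=\sum_j\lambda_j\int M_{\mathbb Z^d}(A_j(y))\,d\nu^*(y).$$

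**Corollary 4.3.** *Let $K$ be as above, and let $Y_n\subset K$ be a $2\epsilon_n(K)$-cover with $n$ points. Then*
$$(\mathcal Z-o(1))\,n^{-2/d}\le E(Y_n)\le4\Lambda\,\epsilon_n(K)^2.$$
*If $\mu_1$ is absolutely continuous, as in [24], then $E(Y_n)=\Theta(n^{-2/d})$.*

*Proof.* Combine the two theorems with $\epsilon_n(K)=O(n^{-1/d})$. ∎

The proofs require sets on which the data are uniformly controlled. The complement $\Omega$ of the cut locus of a point has full volume, and the exponential map identifies it with an open subset of $\mathbb R^d$. From now on $\rho$ and $A_j$ are expressed in this chart. We set $|z-y|=\infty$ if $z\notin\Omega$.

**Definition 4.1 (Good set).** A compact set $G\subset S\cap\Omega$ is *good* if:

1. $\nu^*|_G=\rho1_G\,dy$, and $\rho$ is positive and continuous on $G$;
2. the $A_j$ are continuous on $G$, and (3) holds uniformly for $y\in G$;
3. $G_j=G\cap S_j$ and $G\setminus G_j$ are compact, and every $y\in G_j$ is the only preimage of $T_jy$.

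By the theorems of Lusin and Egorov, good sets fill $\{\rho>0\}$ up to arbitrarily small volume. For each good set there is $a>0$ with
$$g_j(y,z)\ge a\min(|z-y|,1)^2\qquad(y\in G_j,\ z\in\mathcal X).\tag{4}$$
Near the diagonal this follows from property 2. Elsewhere it follows from property 3, compactness and $g_j(y,z)\ge\Psi(z)$.

Let $\mathcal P_r$ be the family of cubes $r(\zeta+Q)$, $\zeta\in\mathbb Z^d$, that meet $G$. For $P\in\mathcal P_r$, choose $y_P\in P\cap G$ and put $\rho_P=\rho(y_P)$. The total volume of these cubes tends to $|G|$ as $r\to0$, so
$$\sum_{P\in\mathcal P_r}\int_P|\rho_P-\rho1_G|\longrightarrow0.\tag{5}$$

Given probability measures $\omega_P$ on $\bar Q$, place in each $\bar P$ a rescaled copy of $\omega_P$ with mass $\nu^*(P\cap G)$. Their sum $\nu$ satisfies
$$\sum_j\lambda_j\mathcal T_{g_j}(\nu^*|_G,\nu)\le r^2\sum_P\nu^*(P\cap G)\sum_j\lambda_j\mathcal T_{A_j(y_P)}(\ell,\omega_P)+o(r^2).\tag{6}$$
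Indeed, $g_j(y,z)=A_j(y_P)[z-y]+o(r^2)$ uniformly on $(P\cap G)\times\bar P$. By (5), replacing each $\nu^*|_{P\cap G}$ by the uniform measure of the same mass on $P$ is a total variation change of $o(1)$ in all.

The matching lower bound is proved in Appendix C.

**Lemma 4.4.** *Let $|Y_n|\le n$, and let $t:\mathcal X\to[\frac12,2]$ be continuous. Suppose that, along a subsequence, $n^{2/d}E(Y_n)\to\alpha<\infty$ and $\frac1n\sum_{z\in Y_n}t(z)\to\tau$. Then*
$$\int(q(\mathbf A)\rho)^s\,t^{1-s}\le\alpha^s\tau^{1-s}.$$

*Proof of Theorem 4.1.* Lemma 4.4 with $t=1$ gives $\liminf n^{2/d}E_n\ge\mathcal Z$.

For the upper bound, fix a good set $G$, a positive continuous function $p$ on $G$, and $k\ge1$. In (6), take $\omega_P$ optimal for $e_{\lceil kp(y_P)\rceil}(\mathbf A(y_P))$. This uses at most $r^{-d}(\int_G(kp+1)+o(1))$ atoms. The function $y\mapsto e_{\lceil kp(y)\rceil}(\mathbf A(y))$ is bounded and upper semicontinuous on $G$. By Fatou's lemma, the cost is at most
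$$r^2\Big(\int_Ge_{\lceil kp\rceil}(\mathbf A)\rho+o(1)\Big).$$

Let $E_n^G$ be the infimum of the left side of (6) over measures with at most $n$ atoms. Letting $r\to0$ and then $k\to\infty$, Proposition 3.3(a) and dominated convergence give
$$\limsup_n n^{2/d}E_n^G\le\Big(\int_Gp\Big)^{2/d}\int_Gq(\mathbf A)\rho\,p^{-2/d}.$$
Let $p$ tend to $(q(\mathbf A)\rho+\epsilon)^s$ almost everywhere, with uniform positive upper and lower bounds, and then let $\epsilon\to0$. This gives $\limsup n^{2/d}E_n^G\le\mathcal Z$.

Given $\theta,\epsilon\in(0,1)$, choose $G$ and a compact null set $N\subset S$ with $\nu^*(G\cup N)\ge1-\theta$. With $\lfloor\epsilon n\rfloor$ points we can simultaneously cover $S$ at radius $C(\epsilon n)^{-1/d}$ and $N$ at radius $o(n^{-1/d})$. Send the mass outside $G$ to the nearest of these points, and use the remaining atoms for $G$. Lemma 3.1(a) gives
$$\limsup_n n^{2/d}E_n\le(1-\epsilon)^{-2/d}\mathcal Z+C\theta\epsilon^{-2/d},$$
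with $C$ independent of $G$. Let $\theta\to0$ and then $\epsilon\to0$.

By Proposition 3.3(c), $\mathcal Z>0$ exactly when $\int_{S_j}\rho>0$ for some $j$. Lemma 3.1(c) turns this into the stated criterion.

Finally, let $Y_n$ be asymptotically optimal and let $f$ be bounded and continuous. Put $l=\liminf\frac1n\sum_{z\in Y_n}f(z)$. For small $\epsilon>0$, Lemma 4.4 with $t=1+\epsilon f$ gives
$$\int(1+\epsilon f)^{1-s}\,d\xi\le(1+\epsilon l)^{1-s}.$$
Comparing first-order terms in $\epsilon$ yields $\int f\,d\xi\le l$. Applying this also to $-f$ proves weak convergence. ∎

*Proof of Theorem 4.2.* (a) For $y\in\operatorname{supp}\nu^*$, the function $H(z)=\sum_j\lambda_jg_j(y,z)$ equals $\sum_j\lambda_jc(T_jy,z)$ up to a constant. It vanishes to first order at $y$. By Hessian comparison, $H-\Lambda u^2$ is concave in the arclength $u$ along a minimizing geodesic from $y$ to a point $z\in K$. Hence $H(z)\le\Lambda\operatorname{dist}(y,z)^2$. In (2), use for every $j$ the same map sending $y$ to a nearest point of $Y$.

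(b) By Lemma 3.1(c), $\nu^*=\rho1_{S_j}\,dy$ for every $j$. So we may use good sets with all $G_j=G$. By (3) and (4), uniformly on $G$,
$$\min_{z\in h\mathbb Z^d}g_j(y,z)=h^2\min_{\zeta\in\mathbb Z^d}A_j(y)[\zeta-y/h]+o(h^2).$$
The $\nu^*$-integral of the left side bounds $\mathcal T_{g_j}(\nu^*,\nu)$ from below for every $\nu$ on the mesh. Integrating over the cubes of $\mathcal P_h$, using (5), and exhausting by good sets gives the lower bound.

For the upper bound, apply (7) of Appendix B to $\mathbf A(y_P)$, with $U_j+V_j$ an $A_j(y_P)$-nearest integer point to $U_j$. These displacements are bounded uniformly on $G$. We obtain measures $\omega_P$ on $k^{-1}\mathbb Z^d$, where $k=L^2$. Then (6), with $r=kh$, gives a measure on $h\mathbb Z^d$ of cost at most
$$h^2\Big((1+\delta)\sum_j\lambda_j\int_GM_{\mathbb Z^d}(A_j)\,d\nu^*+C\delta+C_\delta L^{-2}+o(1)\Big).$$
Rounding the remaining mass as in (a) costs at most $dh^2\nu^*(G^c)$. Let $h\to0$, $L\to\infty$ and $\delta\to0$, in that order, and exhaust by good sets. ∎

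## 5 Example

Take $d=J=2$ with equal weights, and for $0\le t<1$ let
$$A_\pm=\begin{pmatrix}1&\pm t\\\pm t&1\end{pmatrix},\qquad\mu_\pm=(A_\pm)_\#\ell.$$
The maps $A_\pm$ are gradients of convex quadratics whose average is $|y|^2/2$. So the barycenter is $\ell$ [1], and the forms in (3) are $A_\pm$. The optimal quantization error of the barycenter is asymptotic to $q_2/n\approx0.160/n$ for every $t$.

At $t=1/2$, the lattice $\mathbb Z^2$ is hexagonal for both forms, so $M_{\mathbb Z^2}(A_\pm)=q_2\sqrt{3/4}=5/36$. The lower bound in Proposition 3.3(c) meets the lattice bound (9) below. Hence
$$E_n\sim\frac5{36\,n}.$$
By Theorem 4.2(b), the square mesh with $n\sim h^{-2}$ points in $Q$ attains this constant.

As $t\to1$, Proposition 3.3(c) gives $\mathcal Z=\Theta(\sqrt{1-t})$. On the other hand, $A_\pm[x]\ge t(x_1\pm x_2)^2$, so the mesh constant is at least $t/12$. Both the square mesh and the quantization bound can therefore miss the optimum by an arbitrarily large factor.

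## 6 Conclusion and Future Directions

Restricting a barycenter to $n$ atoms costs $(\mathcal Z+o(1))n^{-2/d}$. The constant and the optimal point density depend on the derivatives of the transport maps as well as on the barycenter. We have no closed form for $q$ in general, and such a formula would include Zador's constant as a special case. It would be interesting to know whether the factor $\log J$ in the planar bound is necessary, and whether the density $\xi$ can be learned from a stream of samples.

## A Cutting Out a Cube

*Proof of Lemma 3.2.* Let $\beta$ be the probability measure proportional to $(1-\chi)\ell$. Let $\beta_k$ be its image under coordinatewise rounding down to $k^{-1}\mathbb Z^d$. It has at most $2d\lceil\delta k\rceil k^{d-1}\le4d\delta k^d$ atoms. With $w=\int\chi\,d\omega$, define
$$\omega'=\frac{\chi\omega}{\max(1,w)}+(1-w)_+\beta_k.$$

Fix $j$ and drop the index. Put
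$$Z=U+V,\qquad a=\mathbb EV,\qquad U'=U+a,\qquad W=V-a,$$
so that $Z=U'+W$ and $|W|\le2/L$. The probability measure
$$\tilde\omega=\chi\,\mathrm{law}(Z)+(1-\mathbb E\chi(Z))\beta_k$$
differs from $\omega'$ by at most $3\int\chi\,d|\mathrm{law}(Z)-\omega|$ in total variation. It therefore suffices to bound $\mathcal T_A(\ell,\tilde\omega)$.

Define a probability measure $\sigma$ by
$$\int f\,d\sigma=\mathbb E[f(U')\chi(Z)]+(1-\mathbb E\chi(Z))\int f\,d\beta.$$
It is concentrated on $Q$ because $L$ is admissible. Also $1-\mathbb E\chi(Z)\le4d\delta$, since $\chi(Z)=1$ when $U\in[2\delta,1-2\delta]^d$. Couple $U'$ with $Z$ and $\beta$ with $\beta_k$. Since $\mathbb EA[W]\le\mathbb EA[V]$,
$$\mathcal T_A(\sigma,\tilde\omega)\le\mathbb EA[V]+4d^2b\,\delta k^{-2}.$$

It remains to compare $\sigma$ with $\ell$. Take $f\in C^1(\bar Q)$ with $\|\nabla f\|_2\le1$. Subtract a constant so that $\int f\,d\beta=0$, and extend $f$ by zero. Poincaré's inequality gives $\|f\|_2\le C_\delta$. Since $\operatorname{supp}\chi\subset Q+a$,
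$$\int f\,d\ell=\int f\chi\,d\ell=\mathbb E[f(U')\chi(U')].$$
Put $\Phi(u)=(f\nabla\chi)(u+a)$, so that $\|\Phi\|_{H^1}\le C_\delta$. Taylor expansion of $\chi$ gives
$$\Big|\int f\,d(\sigma-\ell)-\mathbb E\langle\Phi(U),W\rangle\Big|\le C_\delta\,\mathbb E\big[|f(U')||W|^2\big]\le C_\delta L^{-1}\|V\|_2.$$

Let $\bar\Phi$ be the average of $\Phi$ on each grid cube of side $1/L$. Poincaré's inequality on these cubes gives $\|\Phi-\bar\Phi\|_2\le C_\delta/L$. Moreover, $\mathbb E\langle\bar\Phi(U),W\rangle=\mathbb E\langle\bar\Phi(U),\bar V-a\rangle$. Hence
$$|\mathbb E\langle\Phi(U),W\rangle|\le C_\delta\big(L^{-1}\|V\|_2+\|\bar V-a\|_2\big).$$
By (1), $\mathcal T_A(\ell,\sigma)\le C_\delta\,\mathrm{err}$. The lemma now follows from
$$\mathcal T_A(\ell,\tilde\omega)\le(1+\delta)\mathcal T_A(\sigma,\tilde\omega)+(1+\delta^{-1})\mathcal T_A(\ell,\sigma).\qquad∎$$

## B Bounds on the Cell Constant

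**Periodic competitors.** Suppose $U_j\sim\ell$, $|V_j|\le b$ and $\|A_j\|\le b$. Suppose also that the laws of $U_j+V_j$ modulo $\mathbb Z^d$ coincide and are supported on $m$ points. Take an admissible $L\ge b$, put $k=L^2$, and let $\zeta$ be independent and uniform on $\{0,\dots,k-1\}^d$.

Apply Lemma 3.2 to the pairs $((\zeta+U_j)/k,\,V_j/k)$. For $\omega$, extend the common law periodically, shrink it by the factor $k$, restrict it to $Q$, and normalize it. The second error term vanishes because each cube of side $1/L$ consists of whole periods. The third vanishes because no point outside $Q$ can reach $\operatorname{supp}\chi$. We obtain $\omega'$ with at most $(m+4d\delta)k^d$ atoms and
$$k^2\sum_j\lambda_j\mathcal T_{A_j}(\ell,\omega')\le(1+\delta)\sum_j\lambda_j\mathbb EA_j[V_j]+C\delta+C_\delta L^{-2}.\tag{7}$$
If $U_j+V_j\in\mathbb Z^d$, then $\omega'$ is supported on $k^{-1}\mathbb Z^d$. Letting $L\to\infty$ and then $\delta\to0$ gives
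$$q(\mathbf A)\le m^{2/d}\sum_j\lambda_j\mathbb EA_j[V_j].\tag{8}$$

*Proof of Proposition 3.3.* (a) Tile $\mathbb R^d$ by translates of $rBQ$. At most $r^{-d}/|\det B|$ tiles lie inside $Q$. In each of them, place a copy of an optimizer for $e_m(B^\top\mathbf AB)$. For each of the $O(r^{1-d})$ other tiles meeting $Q$, collapse its part in $Q$ to one point. The total cost is at most $r^2e_m(B^\top\mathbf AB)+O(r^3)$. Letting $r\to0$ and minimizing over $m$ gives
$$\limsup_n n^{2/d}e_n(\mathbf A)\le|\det B|^{-2/d}q(B^\top\mathbf AB).$$
Taking $B=\mathrm{Id}$ proves convergence. Using both $B$ and $B^{-1}$ proves the transformation rule.

(b) Clearly $q(\mathbf A^\circ)\le q(\mathbf A)$. For the converse, fix a probability measure $\omega$ on $\bar Q$ with at most $m$ atoms, and fix $\epsilon>0$. For almost every $B$, the kernel of each singular $A_j'=B^\top A_jB$ contains a vector with rationally independent coordinates. By Kronecker's theorem, the open sets $\{w:A_j'[w+\zeta]<\epsilon\}$, $\zeta\in\mathbb Z^d$, then cover $\mathbb R^d$. Finitely many of them cover $[-1,1]^d$.

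For singular $A_j'$, take any coupling $(U_j,Z_j)$ of $\ell$ and $\omega$. Put $V_j=Z_j-U_j+\zeta_j$, with a bounded random integer vector $\zeta_j$ chosen so that $A_j'[V_j]<\epsilon$. For the other $j$, take an optimal coupling and $V_j=Z_j-U_j$. By (8) and (a),
$$|\det B|^{2/d}q(\mathbf A)\le m^{2/d}\Big(\epsilon+\sum_{j:\det A_j>0}\lambda_j\mathcal T_{A_j'}(\ell,\omega)\Big).$$
Let $\epsilon\to0$ and $B\to\mathrm{Id}$, and minimize over $\omega$ and $m$.

(c) By (b), we may discard the singular forms. Allowing a different $\omega$ for each $j$, and applying (a) with a single form, gives $q(\mathbf A)\ge q_d\Delta(\mathbf A)$. Applying (8) to nearest-point maps, and changing variables by (a), gives
$$q(\mathbf A)\le\sum_j\lambda_jM_{\mathcal L}(A_j)\tag{9}$$
for every lattice $\mathcal L$ of covolume one. This settles $d=1$.

For $d\ge2$, draw $\mathcal L$ from the invariant probability measure on such lattices. Siegel's theorem [23] states that $\mathbb E\sum_{z\in\mathcal L\setminus0}f(z)=\int f$ for compactly supported Riemann integrable $f$. Let $u$ be uniform modulo $\mathcal L$, let $B$ be an ellipsoid of volume $v$, and let $N=|\mathcal L\cap(u+B)|$. Then
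$$\mathbb EN=v,\qquad\mathbb EN^2=\mathbb E\sum_{z\in\mathcal L}|B\cap(B+z)|=v+v^2.$$
By Cauchy–Schwarz, $\mathbb P(N=0)\le1/(1+v)$. With $a_j=(\det A_j)^{1/d}$, this reads
$$\mathbb P\Big(\min_{z\in\mathcal L}A_j[z-u]>a_jx\Big)\le\frac1{1+v_dx^{d/2}}.$$
For $d\ge3$, integration in $x$ gives $\mathbb EM_{\mathcal L}(A_j)\le\bar q_da_j$, and we average (9).

For $d=2$, let $l_j$ be the minimum of $A_j[z]/a_j$ over $z\in\mathcal L\setminus0$. By Siegel's theorem and a union bound, the event $\mathcal G$ that all $l_j\ge1/(2\pi J)$ has probability at least $1/2$. Hermite's bound gives $l_j\le2/\sqrt3$.

In the norm defined by $A_j/a_j$, the lattice consists of rows with spacing $l_j^{1/2}$, at distance $l_j^{-1/2}$ from each other. On $\mathcal G$, its squared covering radius is therefore at most $(l_j+l_j^{-1})/4\le2J$. Thus
$$\mathbb E[M_{\mathcal L}(A_j)\mid\mathcal G]\le2a_j\int_0^{2J}\frac{dx}{1+\pi x}=\bar q_2a_j,$$
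and we average (9) over $\mathcal G$. ∎

## C The Lower Bound

*Proof of Lemma 4.4.* Fix a good set $G$, a number $\delta\in(0,1/4)$, and an admissible $L$. Constants $C$ may depend on $G$, $\alpha$ and the inputs, but not on $\delta$, $L$ or $n$. Constants $C_\delta$ may also depend on $\delta$. Terms $o(1)$ refer to $n\to\infty$ with everything else fixed.

Put $h=n^{-1/d}$. Let $\nu_n$ attain $E(Y_n)$, and let $\gamma_j$ be optimal for $\mathcal T_{g_j}(\nu^*,\nu_n)$. Define
$$\Gamma_j=\rho(y)^{-1}1_{G_j}(y)\,\gamma_j,\qquad X=h^{-1}\min(|z-y|,1).$$
The first marginal of $\Gamma_j$ is Lebesgue measure on $G_j$. By (2) and (4), $\int X^2\,d\Gamma_j\le C$.

**Step 1: choosing a scale.** Pass to a subsequence on which each $X_\#\Gamma_j$ converges weakly to a measure $\pi_j$. These limits have finite second moments. Choose a positive integer $R$ with $\int_{[R,\infty)}x^2\,d\pi_j<L^{-4}$ for all $j$. By the portmanteau theorem, for each fixed $R'\ge R$ and all large $n$,
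$$\int_{X\ge R}\min(X,R')^2\,d\Gamma_j\le L^{-4}.\tag{10}$$

Let $b_j(y)$ be the conditional mean of $(z-y)1_{X<R}$ given $y$ under $\Gamma_j$, extended by zero outside $G_j$. Then $\|b_j\|_{L^2(\mathbb R^d)}^2\le Ch^2$. Let $\Pi_i$ denote averaging over the grid cubes of side $RL^ih$. These grids are nested, so the differences $(\Pi_{i-1}-\Pi_i)b_j$ are orthogonal. Hence some $i\in\{1,\dots,L^2\}$ satisfies
$$\sum_j\|(\Pi_{i-1}-\Pi_i)b_j\|_2^2\le Ch^2L^{-2}.\tag{11}$$
Pass to a subsequence on which $i$ is constant. Put $k=RL^i$, $r=kh$ and $R'=k/L$. Since $k$ is now fixed, $o(r^2)=o(h^2)$.

**Step 2: cutting.** For large $n$, every $P\in\mathcal P_r$ with $y_P\in G_j$ satisfies $P\cap G\subset G_j$. All sums over $(P,j)$ below are restricted to such pairs.

For such a pair, draw $y$ uniformly in $P$. If $y\in G$, draw $z$ from the conditional law of $\gamma_j$ given $y$, and put $\hat z=z$ when $|z-y|\le r/L$. In all other cases put $\hat z=y$. Rescale $P$ to $Q$, let $U_j$ be the image of $y$, and put $V_j=(\hat z-y)/r$. Let $\omega$ be the image of $\nu_n|_P/(\rho_Pr^d)$.

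Apply Lemma 3.2 to the forms $\mathbf A^\circ(y_P)$. Multiply its conclusion by $w_P=\rho_Pr^{d+2}$ and sum over $P$. By the uniform expansion (3), continuity on $G$, and (2), the main term satisfies
$$\sum_{P,j}w_P\lambda_j\,\mathbb EA_j(y_P)[V_j]\le\sum_j\lambda_j\int g_j\,d\gamma_j+o(r^2)=(\alpha+o(1))h^2.$$
Also $\sum_Pw_Pk^{-2}\le Ch^2$. We claim that
$$\sum_{P,j}w_P\,\mathrm{err}_j\le(CL^{-2}+o(1))h^2.\tag{12}$$

The first term of $\mathrm{err}_j$ contributes at most $CL^{-2}h^2$, because $\int X^2d\Gamma_j\le C$.

For the second term, let $b_j'(y)$ be the conditional mean of $\hat z-y$ given $y$, extended by zero outside $G_j$. The contribution is at most $C\|(\Pi_{i-1}-\Pi_i)b_j'\|_2^2$. By (10), $\|b_j'-b_j\|_2^2\le h^2L^{-4}$, so (11) gives the required bound.

For the third term, let $\chi_P$ be the copy of $\chi$ in $P$. The contribution of $P$ is
$$r^2\int\chi_P\,d\big|\rho_Pr^d\,\mathrm{law}(\hat z)-\nu_n\big|.$$
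We compare both measures with $\eta_P$, the second marginal of $\gamma_j$ restricted to $\{y\in P\cap G,\ |z-y|\le r/L\}$. First,
$$\big\|\rho_Pr^d\,\mathrm{law}(\hat z)-\eta_P\big\|_{TV}\le\int_P|\rho_P-\rho1_G|+\rho_P\,\Gamma_j(y\in P,\ X>R').$$
Next, if $z\in\operatorname{supp}\chi_P$ and $|z-y|\le r/L$, then $y\in P$. So on $\operatorname{supp}\chi_P$, the nonnegative measure $\nu_n-\eta_P$ comes only from pairs with $y\in G_j$ and $X>R'$, or with $y\notin G_j$. Summing over $P$ and using (5), the contribution is at most
$$r^2\Big(o(1)+C\,\Gamma_j(X>R')+\gamma_j\big(y\notin G_j,\ \operatorname{dist}(z,G_j)\le Cr\big)\Big).$$
By (10), $r^2\Gamma_j(X>R')\le h^2L^{-2}$.

It remains to show that the last mass tends to zero. Fix $\theta>0$. By property 3 of good sets, $g_j$ is positive on the compact set $\{y\in S:\operatorname{dist}(y,G_j)\ge\theta\}\times G_j$. It is therefore bounded below by a positive constant on a neighborhood of that set. Since $\int g_j\,d\gamma_j\to0$, the upper limit of the mass is at most $\nu^*(0<\operatorname{dist}(\cdot,G_j)<\theta)$. This tends to zero with $\theta$, proving (12).

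**Step 3: summing.** Put $m_P=|Y_n\cap P|+\lfloor4d\delta k^d\rfloor$. We have shown that
$$h^{-2}\sum_Pw_P\,e_{m_P}(\mathbf A^\circ(y_P))\le(1+\delta)\alpha+C\delta+C_\delta L^{-2}+o(1).$$
Define $p=m_P/k^d$ on $P$. The map $\mathbf A^\circ$ is continuous on $G$, and the $e_m$ are uniformly Lipschitz. Also $e_m(\mathbf A^\circ)\ge m^{-2/d}q(\mathbf A)$ by Proposition 3.3(b). Hence the left side is at least
$$\int_Gq(\mathbf A)\rho\,p^{-2/d}-o(1).$$
Since $r^d/k^d=1/n$ and $t$ is uniformly continuous near $G$, we also have $\int_Gtp\le\tau+C\delta+o(1)$.

Because $2s/d=1-s$, Hölder's inequality gives
$$\int_G(q(\mathbf A)\rho)^st^{1-s}\le\Big(\int_Gq(\mathbf A)\rho\,p^{-2/d}\Big)^s\Big(\int_Gtp\Big)^{1-s}.$$
Letting $n\to\infty$, we obtain
$$\int_G(q(\mathbf A)\rho)^st^{1-s}\le\big((1+\delta)\alpha+C\delta+C_\delta L^{-2}\big)^s(\tau+C\delta)^{1-s}.$$
Let $L\to\infty$, then $\delta\to0$, and finally exhaust $\{\rho>0\}$ by good sets. ∎
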